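# Fixed-Point Logic Based on Possibility Measures: Undecidability of the Gödel μ-Calculus and Decidability of Stratified Comparison

Claude

*Autonomous unpublished manuscript*

**Abstract.** Li, Li and Ma related possibilistic computation tree logic (PoCTL) to classical CTL by cutting a possibilistic Kripke structure at a level $\alpha$. This paper studies how far the reduction to classical logic extends when degrees may be defined by fixed points and compared with one another. First, we show that validity in the Gödel modal $\mu$-calculus is not recursively enumerable, even over linear time. If the calculus is allowed recursion through a two-valued comparison with an atomic proposition, satisfiability is undecidable over finite structures as well. Next, we consider stratified formulae, in which comparisons and Gödel operations are applied only to closed subformulae. Their satisfiability problem under max-min composition is EXPTIME-complete over countable structures with fuzzy transitions and fuzzy labels. Fixed points may alternate freely, and suprema need not be attained. The same method shows that possibilistic CTL\* with fuzzy labels and comparisons of state formulae is 2EXPTIME-complete. Finally, an example illustrates the decision method.

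## 1. Introduction

Temporal logics describe the behavior of systems, and most of their operators are least or greatest fixed points. In the classical case, arbitrary monotone fixed points can be admitted at no cost in the complexity of satisfiability: both CTL and the modal $\mu$-calculus are EXPTIME-complete [9, 10].

For systems whose uncertainty is not additive, Li, Li and Ma [13] studied PoCTL, in which the path quantifiers are replaced by a possibility measure. They compared it with CTL by means of $\alpha$-cuts, and they proposed non-normal transitions and fuzzy labels as further topics. Model checking for these generalized structures was developed in [14]. Li [12] proved that PoCTL satisfiability is EXPTIME-complete over finitely-valued structures, and showed that the finite model property fails over general ones. By contrast, satisfiability of probabilistic CTL is undecidable [6].

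Possibility theory rests on the order of degrees. Its basic judgment is that one event is at least as possible as another. Its conditioning rule takes $Po(A\mid B)$ to be the greatest solution $x$ of $\min(x,Po(B))=Po(A\cap B)$ (see [8]), which is the Gödel implication $Po(B)\to Po(A\cap B)$. The syntax of PoCTL provides neither operation, since it compares a degree only with constants.

Several logics with such operations are decidable. They include the basic Gödel modal logics [5], Gödel description logics over witnessed models [3], and Gödel linear temporal logic [2]. One might therefore expect that a purely ordinal logic stays decidable when fixed points are added. We show that this is false, and we identify a large fragment for which it is true.

1. Validity in the Gödel $\mu$-calculus is not recursively enumerable over any class of structures that contains the linear-time structures (Theorem 3.1). Hence this logic has no sound and complete effective proof system.
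2. If recursion never passes through a comparison, a Gödel implication or a Gödel box, then satisfiability over countable structures is EXPTIME-complete (Theorem 4.1). The corresponding extension of CTL\* is 2EXPTIME-complete (Theorem 4.2).
3. Adding to that fragment recursion through the single construct "the degree of $\varphi$ is at least that of the atom $r$" makes both satisfiability and finite satisfiability undecidable (Theorem 3.2).

Some ingredients come from earlier work. That a faulty simulation in bounded space eventually becomes exact is an idea from lossy machines [15], also used for timed automata [1]. Related proofs for data words use a register with equality tests [7]. Monotonicity rules out such tests here, and we replace them by two opposite one-sided tests. On the positive side, local order types are used in [2, 3], infinitely many compressed copies of a successor in [5], and cuts of multi-valued fixed points in [4, 13]. Our additional device is a marker in each gap between the degrees at a state. The markers record the limits that alternating fixed points depend on.

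Section 2 defines the logic. Section 3 proves the undecidability results, and Section 4 gives the decision procedure. Section 5 contains an example, and Section 6 concludes.

## 2. Preliminaries

**Definition 2.1** (cf. [13, 14]). A *generalized possibilistic Kripke structure*, or *structure*, is a triple $M=(S,P,L)$, where $S$ is a countable nonempty set, $P:S\times S\to[0,1]$, and $L:S\times AP\to[0,1]$. It is *normal* if $\sup_tP(s,t)=1$ for every $s$. It is a *word* if $S=\mathbb N$, $P(n,n+1)=1$, and all other transitions have degree $0$.

**Definition 2.2** (Syntax). The formulae of the *possibilistic $\mu$-calculus* are given by
$$\varphi::=c\mid p\mid X\mid{\sim}\varphi\mid\varphi\wedge\varphi\mid\varphi\vee\varphi\mid\varphi\to\varphi\mid\varphi\preceq\varphi\mid\Diamond\varphi\mid\Box\varphi\mid\mu X.\varphi\mid\nu X.\varphi,$$
where $c\in[0,1]$ is a rational written in binary, $p\in AP$, and $X$ is a variable. In $\mu X.\varphi$ and $\nu X.\varphi$, every free occurrence of $X$ in $\varphi$ must be positive. This means that it lies within an even total number of arguments of $\sim$ and left arguments of $\to$ and $\preceq$. A *sentence* is a formula without free variables.

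**Definition 2.3** (Semantics). Given values in $[0,1]^S$ for its free variables, a formula denotes an element of $[0,1]^S$. An atom $p$ denotes $L(\cdot,p)$. The connectives act pointwise: $\wedge$ is minimum, $\vee$ is maximum, ${\sim}x=1-x$, and
$$(x\to y)=\begin{cases}1&x\le y,\\ y&x>y,\end{cases}\qquad (x\preceq y)=\begin{cases}1&x\le y,\\ 0&x>y.\end{cases}$$
The modalities refer to one step:
$$\Diamond\varphi(s)=\sup_t\min(P(s,t),\varphi(t)),\qquad \Box\varphi(s)=\inf_t\,(P(s,t)\to\varphi(t)).$$
The operators $\mu$ and $\nu$ denote least and greatest fixed points in $[0,1]^S$, which exist by positivity.

We abbreviate $\neg\varphi=(\varphi\to0)$, $(\varphi\prec\psi)={\sim}(\psi\preceq\varphi)$ and $\boxdot\varphi={\sim}\Diamond{\sim}\varphi$. Thus $\Diamond\varphi$ and $\boxdot\varphi$ are the possibility and the necessity that $\varphi$ holds next, while $\Box$ is the box of Gödel modal logic. On words the three modalities coincide.

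A sentence is *satisfiable* if it has value $1$ at some state of some structure. It is *satisfiable under the assumption* $\Theta$ if this happens in a structure where the sentence $\Theta$ has value $1$ everywhere. It is *valid* in a class if it has value $1$ at all states of all members. Normality is expressed by the assumption $\Diamond1$, and crispness of $p$ by $p\vee{\sim}p$.

**Definition 2.4.** The *Gödel $\mu$-calculus* consists of the formulae without $\sim$, $\preceq$ and nonzero constants. A formula is *stratified* if all its subformulae of the forms $\varphi\to\psi$, $\varphi\preceq\psi$ and $\Box\varphi$ are sentences.

In a stratified formula, recursion may pass through $\wedge,\vee,\sim,\Diamond$ and $\boxdot$. Fixed points may be compared, and the results may be used inside further fixed points, to any depth.

We shall use one classical undecidability result. A *domino system* is a triple $\mathcal D=(D,H,V)$ with $D$ finite and $H,V\subseteq D^2$. It *tiles a torus* if for some $m,k\ge1$ there is a map $d:\mathbb Z_m\times\mathbb Z_k\to D$ such that $(d(n,j),d(n,j+1))\in H$ and $(d(n,j),d(n+1,j))\in V$ for all $n,j$.

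**Theorem 2.1** [11]. *It is undecidable whether a domino system tiles a torus.*

The systems that tile a torus are recursively enumerable. Hence the systems that do not are not recursively enumerable.

## 3. Recursion through comparison is undecidable

### 3.1. Rows and traces

Fix a domino system $\mathcal D$. A *letter* is a tuple $a=(d,d_0,b,f,z)\in D^2\times\{0,1\}^3$ such that $f=1$ implies $d=d_0$, and $z=1$ implies $(d,d_0)\in H$. Here $d$ is the current tile, $d_0$ is the first tile of its row, and $b$ is a parity bit. The flags $f$ and $z$ mark the two ends of the row.

A letter $a'=(d',d_0',b',f',z')$ *may follow* $a$ in either of two cases:

- $z=1$ and $f'=1$;
- $z=f'=0$, $(d,d')\in H$, $d_0'=d_0$ and $b'\ne b$.

The letter $a'$ *matches* $a$ if $(d,d')\in V$ and $b'=b$.

A *row* is a finite sequence of letters in which each letter may follow its predecessor, the first has $f=1$, and the last is the only one with $z=1$. The tiles of a row satisfy $H$ cyclically, and its parity bits alternate.

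Let $w_1,w_2,\dots$ be rows, and let $e_n$ be a nondecreasing map from the positions of $w_n$ to those of $w_{n+1}$. Consider a sequence $(y_n)_{n\ge n_0}$, where $y_n$ is a position of $w_n$. It is

- a *right trace* if $y_{n+1}\ge e_n(y_n)$ for all $n$;
- a *left trace* if $y_{n+1}\le e_n(y_n)$ for all $n$;
- a *thread* if $y_{n+1}=e_n(y_n)$ for all $n$.

It has a *fault at $n$* if the letter at $y_{n+1}$ does not match the letter at $y_n$.

**Lemma 3.1.** *If every right trace and every left trace has finitely many faults, then $\mathcal D$ tiles a torus.*

*Proof.* Every thread $\tau$ has finitely many faults. Since parity bits alternate, it follows that:

$(*)$ for all large $n$, a step from $\tau_n$ to a position adjacent to $\tau_{n+1}$ in its row is a fault.

Call two threads equivalent if they meet, in which case they coincide from then on. The maps $e_n$ are nondecreasing, so the classes are linearly ordered from left to right. Assign to each position the class of the thread starting there. Within a row, the positions of one class form an interval.

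Suppose that there is an infinite increasing sequence of classes $C_1<C_2<\cdots$. Start on a thread of class at most $C_i$. Follow it until $(*)$ applies and it lies strictly to the left of a fixed thread of $C_{i+1}$. In the next step, move one position to the right of the current thread. This is a fault, and it leads to a thread of class at most $C_{i+1}$. Repeating the construction gives a right trace with infinitely many faults, a contradiction. Left traces exclude infinite decreasing sequences in the same way. So the number $k$ of classes is finite.

Fix a thread $\tau$. Suppose that for infinitely many $n$ the position $\tau_n+1$ exists and has the class of $\tau$. We can then step from $\tau$ to such a position, follow its thread until it meets $\tau$, and repeat. By $(*)$ this is a right trace with infinitely many faults, which is impossible. The same argument applies to $\tau_n-1$. Therefore the class of $\tau$ has exactly one position in every sufficiently late row.

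It follows that all late rows have length $k$, and that the maps between them are identities. The $k$ threads through these rows are eventually free of faults. Beyond that point two rows are equal, and the rows from the first of them up to the second give a tiling of a torus. ∎

### 3.2. The Gödel μ-calculus is not recursively axiomatizable

**Theorem 3.1.** *Let $\mathcal K$ be any class of structures containing all words. The set of sentences of the Gödel $\mu$-calculus that are valid in $\mathcal K$ is not recursively enumerable.*

In particular, this applies to all structures, to normal structures, to structures with crisp transitions, and to words alone.

For the reduction we take the letters as atoms, together with three more atoms $l,h,r$. Informally, a position occupies the interval $(l,h]$, and its degree $r$ points into the interval of a position in the next row.

Let $\mathit{first}$, $\mathit{last}$ and $\mathit{mid}$ be the disjunctions of the letters with $f=1$, $z=1$ and $z=0$, respectively. Let $\mathit{next}_a$, $\mathit{ok}_a$ and $\mathit{bad}_a$ be the disjunctions of the letters that may follow $a$, that match $a$, and that do not match $a$. An empty disjunction is $0$. With fresh variables $Z,W$, put
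$$\begin{aligned}
\mathsf E\varphi&=\mu Z.\big[(\mathit{mid}\wedge\Diamond Z)\vee\big(\mathit{last}\wedge\Diamond\,\mu W.(\varphi\vee(\mathit{mid}\wedge\Diamond W))\big)\big],\\
\mathsf A\varphi&=\nu Z.\big[(\mathit{mid}\wedge\Box Z)\vee\big(\mathit{last}\wedge\Box\,\nu W.(\varphi\wedge(\mathit{last}\vee\Box W))\big)\big].
\end{aligned}$$
On a word whose letters are crisp and spell a sequence of rows, these are the maximum and the minimum of $\varphi$ over the next row. Define
$$\begin{aligned}
\Psi_R(X,Y)&=\bigvee_a\Big(a\wedge\big(r\to\mathsf E(h\wedge(Y\vee(\mathit{bad}_a\wedge X)))\big)\Big),&\mathit{Right}&=\nu X.\mu Y.\Psi_R,\\
\Psi_L(X,Y)&=\bigvee_a\Big(a\wedge\big(r\to\mathsf A(l\vee(Y\wedge(\mathit{ok}_a\vee X)))\big)\Big),&\mathit{Left}&=\mu X.\nu Y.\Psi_L.
\end{aligned}$$
A right trace with infinitely many faults will make $\mathit{Right}$ large. A left trace with infinitely many faults will make $\mathit{Left}$ small.

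Let $\Theta_0$ be the conjunction of the following sentences.

- (C1) $\bigvee_a\big(a\wedge\Box\mathit{next}_a\wedge\bigwedge_{a'\ne a}\neg a'\big)$
- (C2) $\Diamond\,\mu Z.(\mathit{last}\vee\Diamond Z)$
- (C3) $(\mathit{first}\to\neg l)\wedge(\mathit{last}\to h)$
- (C4) $\mathit{mid}\to\big((l\to\Box l)\wedge(\Diamond l\to h)\wedge(h\to\Box h)\wedge(r\to\Box r)\big)$
- (C5) $(r\to\mathsf Er)\to r$
- (C6) $(\mathit{Right}\to r)\wedge\mathit{Left}$

Finally, let $\Theta_{\mathcal D}=\mathit{first}\wedge\nu Z.(\Theta_0\wedge\Box Z)$.

**Proposition 3.1.** *If $\mathcal D$ tiles a torus, then there is a word at whose first position $\Theta_{\mathcal D}=1$ and $r<1$.*

*Proof.* Write the rows of a tiling of width $k$ one after another, periodically. Denote the positions by $(n,j)$, where $n\ge0$ and $1\le j\le k$. Use crisp letters, with parity bit $j\bmod2$. Then the letter at $(n+1,j)$ matches the letter at $(n,j)$. For $n\ge-1$ put
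$$r(n,j)=2^{\,j-(n+3)k},\qquad h(n+1,j)=\begin{cases}r(n,j)&j<k,\\1&j=k,\end{cases}\qquad l(n+1,j)=\begin{cases}0&j=1,\\r(n,j-1)&j>1.\end{cases}$$
All values of $r$ in row $n+1$ are smaller than all its values in row $n$. Conditions (C1)–(C5) have value $1$ everywhere, and
$$r(n,j)\le h(n+1,j')\iff j'\ge j,\qquad l(n+1,j')<r(n,j)\iff j'\le j.\tag{1}$$

Let $X^*$ be the value of $\mathit{Right}$, so that $X^*=\mu Y.\Psi_R(X^*,Y)$. We prove $X^*\le r$ on column $j$ by downward induction on $j$. Let $Y_0$ equal $\min(X^*,r)$ on column $j$ and $X^*$ elsewhere. Outside column $j$, monotonicity gives $\Psi_R(X^*,Y_0)\le X^*=Y_0$.

Now let $a$ be the letter at $(n,j)$, and consider the argument of $\mathsf E$ at $(n+1,j')$.

- If $j'<j$, it is less than $r(n,j)$ by (1).
- If $j'>j$, it is at most $r(n+1,j')<r(n,j)$ by the induction hypothesis.
- If $j'=j$, then $\mathit{bad}_a=0$, so it is at most $Y_0(n+1,j)<r(n,j)$.

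Thus $\Psi_R(X^*,Y_0)$ is below $r$ on column $j$, and it is also at most $X^*$. Hence $\Psi_R(X^*,Y_0)\le Y_0$ everywhere, and so $X^*\le Y_0$.

Next let $X^*$ be the value of $\mathit{Left}$, so that $X^*=\nu Y.\Psi_L(X^*,Y)$. We prove $X^*=1$ on column $j$ by upward induction. Let $Y_0$ equal $1$ on column $j$ and $X^*$ elsewhere. For the letter $a$ at $(n,j)$, consider the argument of $\mathsf A$ at $(n+1,j')$. It is at least $r(n,j)$ when $j'>j$, by (1). It is $1$ when $j'<j$, by induction, and also when $j'=j$, since then $\mathit{ok}_a=1$. So $\Psi_L(X^*,Y_0)=1$ on column $j$. Together with monotonicity this gives $Y_0\le\Psi_L(X^*,Y_0)$, whence $Y_0\le X^*$.

Therefore (C6) also has value $1$ everywhere. ∎

**Proposition 3.2.** *If $\Theta_{\mathcal D}(s_0)>r(s_0)$ at a state $s_0$ of any structure, then $\mathcal D$ tiles a torus.*

*Proof.* Choose $\theta$ with $r(s_0)<\theta<\Theta_{\mathcal D}(s_0)$. Call a value *high* if it exceeds $\theta$, and write $\bar x=\min(x,\theta)$. We use the following immediate facts.

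- If $x\to y$ is high, then $\bar x\le\bar y$. If moreover $x$ is high, so is $y$.
- If $\neg x$ is high, then $x=0$.
- If $P(s,t)$ is high, then $\overline{\Box\varphi}(s)\le\bar\varphi(t)\le\overline{\Diamond\varphi}(s)$. If moreover $\Box\varphi(s)$ is high, so is $\varphi(t)$.

*Step 1: the rows.* The sentence $\Theta_0$ is high at every state reachable from $s_0$ by high transitions. By (C1), exactly one letter is high at such a state, and all other letters have value $0$.

The value of (C2) is the supremum, over nonempty finite paths, of the minimum of the transition degrees and the final value of $\mathit{last}$. So there is an infinite path of high transitions from $s_0$ on which $\mathit{last}$ is high infinitely often. Its letters spell rows $w_0,w_1,\dots$. We evaluate formulae at a position of this path by evaluating them at its state.

Unfold the fixed-point equations of $\mathsf E$ and $\mathsf A$ along the path. For any position $y$, any position $y'$ in the next row, and any values of the free variables, we obtain
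$$\overline{\mathsf A\varphi}(y)\le\bar\varphi(y')\le\overline{\mathsf E\varphi}(y).\tag{2}$$

*Step 2: the maps.* If $r(y)<\theta$, then (C5) gives $(r\to\mathsf Er)(y)\le r(y)<1$, and hence $\mathsf Er(y)<r(y)$. By (2), $r(y')<r(y)$ for all $y'$ in the next row. Starting from $s_0$, we find that $0<r<\theta$ in every row $n\ge1$. Moreover, for $n\ge1$, all values of $r$ in row $n+1$ are strictly below all its values in row $n$.

By (C4), the functions $\bar l,\bar h,\bar r$ are nondecreasing within each row, and $\bar l(y+1)\le\bar h(y)$ there. By (C3), $l=0$ at the first position of a row and $\bar h=\theta$ at the last.

For $y$ in row $n\ge1$, let $e_n(y)$ be the first position $y'$ of row $n+1$ with $r(y)\le\bar h(y')$. Then $e_n$ is well defined and nondecreasing, and
$$y'\ge e_n(y)\implies r(y)\le\bar h(y'),\qquad y'\le e_n(y)\implies\bar l(y')<r(y).\tag{3}$$

*Step 3: right traces.* Suppose that a right trace $(y_n)$ has infinitely many faults. Let $X_0$ be $\theta$ at the states of the trace and $0$ elsewhere. Put $Y_0=\mu Y.\Psi_R(X_0,Y)$.

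We show $Y_0(y_n)\ge\theta$ by induction on the distance from $n$ to the first fault at or after $n$. Let $a$ be the letter at $y_n$. The value of $Y_0\vee(\mathit{bad}_a\wedge X_0)$ at $y_{n+1}$ is at least $\theta$. This holds directly if there is a fault at $n$, and by induction otherwise. By (2) and (3), the implication in the disjunct for $a$ has value $1$ at $y_n$. Hence $Y_0(y_n)\ge\theta$.

Thus $X_0\le\mu Y.\Psi_R(X_0,Y)$, and so $X_0\le\mathit{Right}$. But (C6) gives $\mathit{Right}\le r<\theta$ on the trace, a contradiction.

*Step 4: left traces.* Suppose that a left trace $(y_n)$ has infinitely many faults. Put $c_n=\sup_{i>n}l(y_i)$. By (3) and Step 2,
$$c_n=\max(l(y_{n+1}),c_{n+1})\le\max(l(y_{n+1}),r(y_{n+1}))<r(y_n).$$
The states of the trace are distinct, because $r$ strictly decreases along it. Let $X_0$ be $c_n$ at the state of $y_n$ and $1$ elsewhere. Put $Y_0=\nu Y.\Psi_L(X_0,Y)$.

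We show $Y_0(y_n)\le c_n$ by the same induction. Let $a$ be the letter at $y_n$. The value of $Y_0\wedge(\mathit{ok}_a\vee X_0)$ at $y_{n+1}$ is at most $c_{n+1}$. If there is a fault at $n$, this holds because $\mathit{ok}_a=0$, and otherwise it holds by induction. By (2), the formula $\mathsf A(\cdots)$ has value at most $c_n<r(y_n)$ at $y_n$. So the implication has value at most $c_n$. The disjuncts for other letters are $0$, and hence $Y_0(y_n)\le c_n$.

Thus $\nu Y.\Psi_L(X_0,Y)\le X_0$, and so $\mathit{Left}\le X_0$. This contradicts (C6), since $c_n<\theta$.

Lemma 3.1 now applies. ∎

*Proof of Theorem 3.1.* By Propositions 3.1 and 3.2, the sentence $\Theta_{\mathcal D}\to r$ is valid in $\mathcal K$ if and only if $\mathcal D$ does not tile a torus. This sentence is computable from $\mathcal D$, so Theorem 2.1 gives the result. ∎

**Remark 1.** The proof does not use countability of $S$. No variable occurs free in the left argument of an implication, so the result also holds if only strictly positive recursion is allowed.

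### 3.3. One kind of comparison under recursion suffices

**Theorem 3.2.** *Consider the sentences that are stratified except that subformulae $r\preceq\varphi$, for one fixed atom $r$, may have free variables. Satisfiability of these sentences is undecidable. It remains undecidable over normal structures, over finite structures, and over finite normal structures.*

*Proof.* Obtain $\Theta'_{\mathcal D}$ from $\Theta_{\mathcal D}$ by four changes:

- replace every $\Box$ by $\boxdot$;
- in $\Psi_R$ and $\Psi_L$, replace $r\to(\cdot)$ by $r\preceq(\cdot)$;
- replace (C5) by $(\frac13\preceq r)\wedge(r\preceq\frac12)$;
- replace (C6) by $\neg\mathit{Right}\wedge\mathit{Left}$.

The resulting sentence has the required form.

Suppose that $\mathcal D$ tiles an $m\times k$ torus. Arrange its $mk$ positions, row by row, in a single cycle with transitions of degree $1$. Put $r(n,j)=\frac13+\frac j{6k}$, and define $l$ and $h$ from $r$ as in Proposition 3.1. Then (1) still holds. The induction for $\mathit{Left}$ is unchanged. The induction for $\mathit{Right}$, with $Y_0=0$ on column $j$, now gives $\mathit{Right}=0$. So $\Theta'_{\mathcal D}$ has a finite normal model.

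Conversely, suppose that $\Theta'_{\mathcal D}(s_0)=1$ in any structure. Follow the proof of Proposition 3.2 with $\theta=\frac34$ and $\bar x=\max(\frac14,\min(x,\frac34))$. A high transition satisfies $1-P(s,t)<\frac14$, so the three initial facts hold with $\boxdot$ in place of $\Box$. Step 1 and (2) follow. The new (C5) gives $\frac14<r=\bar r<\theta$ along the path, so the maps $e_n$ are defined as before and satisfy (3).

Step 3 now contradicts $\neg\mathit{Right}$. In Step 4, take $X_0=0$ on the trace and $X_0=1$ elsewhere. The induction shows that the argument of $\mathsf A$ at $y_{n+1}$ equals $l(y_{n+1})$. By (2) and (3), the comparison at $y_n$ then has value $0$. Hence $\mathit{Left}=0$ on the trace, again a contradiction. Lemma 3.1 yields a tiling. ∎

## 4. Satisfiability checking for stratified formulae

### 4.1. Circuits and cuts

A *literal* is an atom $p$, its complement ${\sim}p$, or a rational constant. A *circuit* is a finite directed graph, possibly with cycles, whose vertices are called gates. Each gate has a natural number as its priority. A gate is a literal with no successors, an $\wedge$- or $\vee$-gate, or a modal gate $\exists g$ or $\forall g$ with the single successor $g$.

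Consider a classical Kripke structure without terminal states, in which the literals are treated as independent propositions. A circuit is evaluated by the usual parity game on pairs of a state and a gate. Verifier moves at $\vee$ and $\exists$, and Refuter moves at $\wedge$ and $\forall$. A move at a modal gate also selects a successor state. Verifier wins at a true literal and loses at a false one. She wins an infinite play if the greatest priority seen infinitely often is even. We write $x\models g$ if she wins from $(x,g)$.

Circuits are thus alternating parity automata. We use three standard facts [9, 18]. Their games are determined. Every classical $\mu$-calculus sentence in negation normal form has an equivalent circuit of linear size. Satisfiability of a circuit over ordinary Boolean propositions and their negations is decidable in exponential time, and a satisfiable circuit has a countable tree model.

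A *valued tree* $T$ is a countable tree without leaves, in which every atom has a value in $[0,1]$ at every node. For $0<\alpha<1$, the *cut* $T_\alpha$ makes a literal true where its value exceeds $\alpha$. Define
$$\|g\|(x)=\sup\{\alpha\in(0,1):T_\alpha,x\models g\},\qquad\sup\emptyset=0.$$
By monotonicity and determinacy, Verifier wins from $(x,g)$ in $T_\alpha$ if $\alpha<\|g\|(x)$, and Refuter wins if $\alpha>\|g\|(x)$.

On a valued tree, let $\exists\varphi$ and $\forall\varphi$ denote the supremum and the infimum of $\varphi$ over the children.

**Lemma 4.1.** *Let $\varphi$ be a sentence built from literals and variables by $\wedge,\vee,\exists,\forall,\mu,\nu$. Then*
$$\varphi(x)>\alpha\implies T_\alpha,x\models\varphi\implies\varphi(x)\ge\alpha.$$
*Consequently the value of $\varphi$ is $\|g\|$, where $g$ is the initial gate of its classical circuit.*

*Proof.* We prove the first implication by induction, allowing free variables. A variable with fuzzy value $f$ is interpreted classically by any set containing $\{f>\alpha\}$. Only fixed points need an argument.

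Let $F$ and $F_\alpha$ be the fuzzy and classical operators of the body. By induction, $\{f>\alpha\}\subseteq U$ implies $\{F(f)>\alpha\}\subseteq F_\alpha(U)$. For $U=\{\nu F>\alpha\}$ this gives $U\subseteq F_\alpha(U)$, so $U\subseteq\nu F_\alpha$. For $U=\mu F_\alpha$, let $f$ be $1$ on $U$ and $\alpha$ elsewhere. Then $F(f)\le f$, so $\mu F\le f$ and $\{\mu F>\alpha\}\subseteq U$.

The dual induction shows that $\varphi(x)<\alpha$ implies $T_\alpha,x\not\models\varphi$. ∎

An *order constraint* is a Boolean combination of inequalities $g\le g'$ between gates. An *instance* consists of a circuit and two order constraints $\chi,\chi_0$. A *solution* is a valued tree in which the values $\|g\|$ satisfy $\chi$ at every node and $\chi_0$ at the root. We shall decide whether an instance has a solution.

### 4.2. Quasi-models

Fix an instance. We may assume that its gates include $0,\frac12,1$ and both literals of every atom that occurs.

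A *valuation* $v$ assigns a number in $[0,1]$ to each gate, gives each constant its own value, and satisfies $v({\sim}p)=1-v(p)$. Put
$$F(v)=\{v(g),\,1-v(g):g\text{ a gate}\}.$$
Then $|F(v)|\le K$, where $K$ is twice the number of gates. The *type* of $v$ is the list of order relations among the numbers $v(g)$ and $1-v(g)$.

The *gaps* of $v$ are the open intervals between consecutive points of $F(v)$. We number them from below, so that we can speak of the gaps of a type. A gate $g$ is *above* the gap $(b,b')$ if $v(g)\ge b'$. Otherwise $v(g)\le b$, and $g$ is *below* the gap. This depends only on the type. A *marking* of $v$ is a set that consists of one point from each gap and is invariant under $x\mapsto1-x$. Its elements are called *markers*.

**Definition 4.1.** Let $v,v'$ be valuations such that, for all modal gates $\forall g$ and $\exists g$ of the circuit,
$$v(\forall g)\le v'(g),\qquad v'(g)\le v(\exists g).\tag{4}$$
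Let $m$ be a marking of $v$ disjoint from $F(v')$. The *link* of $(v,m,v')$ is the list of order relations among the markers and the numbers $v(g)$, $1-v(g)$, $v'(g)$, $1-v'(g)$. Its *source* and *target* are the types of $v$ and $v'$. It determines a map $\iota$, which sends each gap $G$ of the source to the gap of the target containing the marker of $G$.

**Lemma 4.2.** *Let $\lambda$ be a link, $v$ any valuation of its source type, and $\varepsilon>0$. Let $m$ consist of the midpoints of the gaps of $v$. There is a valuation $v'$ such that $(v,m,v')$ has link $\lambda$ and every point of $F(v')$ is within $\varepsilon$ of $F(v)$.*

*Proof.* The values that $\lambda$ identifies with points of $F(v)$ are already determined, and they include all constants. Consider a gap below $\frac12$. Place the new values that precede its marker close to its lower end, and those that follow its marker close to its upper end, in the prescribed order. Fill the gaps above $\frac12$ by reflection. ∎

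**Definition 4.2.** Let $Q$ be a countable tree without leaves. Suppose that each node carries a type, and each edge carries a link from the type of the parent to the type of the child.

The *gap structure* $Q^\sharp$ is the classical Kripke structure whose states are the pairs $(x,G)$, where $G$ is a gap of the type at $x$. The successors of $(x,G)$ are the pairs $(y,\iota(G))$, where $y$ is a child of $x$ and $\iota$ belongs to the link on that edge. A literal is true at $(x,G)$ if it is above $G$.

We call $Q$ a *quasi-model* if all its types satisfy $\chi$, its root type satisfies $\chi_0$, and for all $x$, $G$ and $g$,
$$Q^\sharp,(x,G)\models g\iff g\text{ is above }G\text{ at }x.\tag{5}$$

**Proposition 4.1.** *An instance with a solution has a quasi-model.*

*Proof.* Let $T$ be a solution, and put $v_x(g)=\|g\|(x)$. These valuations satisfy (4) along every edge. The set $Z=\bigcup_xF(v_x)$ is countable.

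We choose markers outside $Z$, starting at the root. It suffices to treat gaps below $\frac12$ and then reflect. If a gap at a node contains markers of the parent, keep the one that was first introduced at the least depth, breaking ties by least value. Otherwise introduce a fresh marker in that gap. Label each node $x$ with the type of $v_x$, and label each edge with the link determined by the marking of its parent. Call the resulting labeled tree $Q$.

Along any path of $Q^\sharp$, the marker of the current gap changes only finitely often. Indeed, below $\frac12$ each change lexicographically decreases the pair (depth of introduction, value). On one branch, only finitely many markers are introduced up to a given depth. The case above $\frac12$ is symmetric.

Suppose that $g$ is above $G$ at $x$, and let $\alpha$ be the marker of $G$. Then $\|g\|(x)>\alpha$, so Verifier has a winning strategy in $T_\alpha$. She follows it in $Q^\sharp$ while the marker remains $\alpha$. During this time the literals have the same truth values in both games. Every position $(y,g')$ that she reaches is winning in $T_\alpha$, and so $\|g'\|(y)>\alpha$, because $\alpha\notin Z$.

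If the marker changes to $\alpha'$ on arrival at $y$, then $\alpha$ and $\alpha'$ lie in the same gap of $v_y$. Hence $\|g'\|(y)>\alpha'$, and she switches to a winning strategy in $T_{\alpha'}$. She switches finitely often, so she wins the play.

If $g$ is below $G$, the same argument gives a winning strategy for Refuter. This proves (5). ∎

**Proposition 4.2.** *An instance with a quasi-model has a solution.*

*Proof.* We build a tree $T$. Each node $u$ lies over a node of the quasi-model $Q$ and carries a valuation $v_u$ of that node's type. At the root, choose any valuation of the root type.

Let $u$ have depth $n$ and lie over $x$. For each child $y$ of $x$ and each integer $k>n$, give $u$ a child over $y$. Obtain its valuation from $v_u$ by Lemma 4.2, using the link on the edge to $y$ and $\varepsilon=2^{-k}$. Give each atom $p$ the value $v_u(p)$ at $u$.

The constraints depend only on types. So it suffices to prove $\|g\|(u)=v_u(g)$ for all $u$ and $g$. Let $0<\alpha<v_u(g)$, and choose $\beta$ with $\alpha<\beta<v_u(g)$. Choose $N$ greater than the depth of $u$, with
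$$2^{-N}<\frac{\beta-\alpha}{2K+2}.$$
We describe a winning strategy for Verifier from $(u,g)$ in $T_\alpha$.

*Before depth $N$.* She maintains $v_{u'}(g')>\beta$ at the current position $(u',g')$. On entering a node $u'$ over $x$, she takes the gap $G=(b,b')$ of $v_{u'}$ with $b\le\beta<b'$. A gate has value greater than $\beta$ exactly when it is above $G$. By (5), she can follow a winning strategy at $(x,G)$ up to and including the next modal move. Until that move, all gates visited are above $G$.

If no modal move occurs, she wins. In that case the play either ends at a literal of value greater than $\beta$, or is an infinite play consistent with a winning strategy.

At a gate $\forall g''$, the invariant is preserved for every child, by (4). At a gate $\exists g''$, her strategy selects a child $y$ of $x$ at which $g''$ is above $\iota(G)$. In the copy of $y$ with parameter $k$, the value of $g''$ exceeds the midpoint of $G$ and is within $2^{-k}$ of $F(v_{u'})$. It is therefore at least $b'-2^{-k}$. She chooses $k$ so large that $b'-2^{-k}>\beta$.

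*From depth $N$ on.* Suppose that the play reaches $(u',g')$ at depth $N$. The set $F(v_{u'})$ divides $(\alpha,\beta)$ into at most $K+1$ intervals. The midpoint $\gamma$ of a longest one is at distance greater than $2^{-N}$ from $F(v_{u'})$.

By induction on $n\ge N$, the number $\gamma$ is at distance greater than $2^{-n}$ from $F(v_t)$ at every descendant $t$ of $u'$ of depth $n$. Indeed, all points at a child of $t$ are within $2^{-(n+1)}$ of $F(v_t)$.

Let $G_t$ be the gap of $v_t$ containing $\gamma$. Every number between $\gamma$ and the midpoint of $G_t$ is also at distance greater than $2^{-n}$ from $F(v_t)$. So no point of $F(v_{t'})$ lies between them, for any child $t'$ of $t$. Hence $G_{t'}=\iota(G_t)$.

Send each such $t$, lying over a node $x_t$ of $Q$, to $(x_t,G_t)$. This map is a bisimulation between the subtree of $T_\gamma$ at $u'$ and the corresponding part of $Q^\sharp$. Since $v_{u'}(g')>\beta>\gamma$, condition (5) shows that Verifier wins from $(u',g')$ in $T_\gamma$. As $\alpha<\gamma$, she also wins in $T_\alpha$.

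This proves $\|g\|(u)\ge v_u(g)$. For the other inequality, let $v_u(g)<\beta<\alpha<1$. Refuter uses the dual strategy. Before depth $N$ he keeps the value below $\beta$, using the gap with $b<\beta\le b'$. Condition (4) protects him at $\exists$-gates, and he chooses a large $k$ at $\forall$-gates. At depth $N$ he passes to a suitable cut $\gamma\in(\beta,\alpha)$. Hence $\|g\|(u)\le v_u(g)$. ∎

**Proposition 4.3.** *Whether an instance has a solution is decidable in exponential time.*

*Proof.* We construct, in polynomial time, a classical circuit that is satisfiable exactly when a quasi-model exists.

Encode types and links by one bit for each order relation. Label a node by its type and, unless it is the root, by its incoming link. These labels have polynomial length, and their correctness can be checked in polynomial time. Indeed, the listed relations must form a total preorder that is reversed by complementation and identifies ${\sim}p$ with $1-p$. They must order the constants and their complements correctly, with $0$ and $1$ at the ends. In a link they must also place the markers as required and satisfy (4). Every such preorder is realizable, by density of $[0,1]$.

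So there are Boolean circuits of polynomial size for correctness of a label, for $\chi$ and $\chi_0$, and for the tests "$g$ is above gap $i$" and "$\iota(i)=j$". Agreement of a type with the sources of its children's links is expressed bit by bit, using $\forall$.

For each gate $g$ and each gap number $i<K$, introduce a gate $(g,i)$ with the priority of $g$. The $\wedge$- and $\vee$-gates keep $i$ unchanged. A literal becomes the test that it is above gap $i$. For $\mathsf Q\in\{\exists,\forall\}$, put
$$(\mathsf Qg,i)=\mathsf Q\bigvee_j\big([\iota(i)=j]\wedge(g,j)\big),$$
and give the auxiliary gates priority $0$. Then $(g,i)$ holds at $x$ exactly when $g$ holds in $Q^\sharp$ at the $i$-th gap of $x$. The dual circuit expresses its failure.

Thus (5) is expressed with polynomially many gates. One greatest fixed point imposes it at all nodes, together with the local conditions and the existence of a child. The result follows from the classical exponential bound and Propositions 4.1 and 4.2. ∎

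### 4.3. Time complexity

**Theorem 4.1.** *Satisfiability of stratified sentences over countable structures is EXPTIME-complete. The same holds under a stratified assumption given as part of the input.*

*Proof.* Unfold a structure from a state into the tree of all finite state sequences, including transitions of degree $0$. Record the degree of each transition as the value of a fresh atom $w$ at the child. Unfolding preserves the values of formulae, since it commutes with all operations and hence with the approximants of fixed points. Conversely, every valued tree defines a structure, in which the transition to a child $y$ has degree $w(y)$ and all other transitions have degree $0$. On these trees,
$$\Diamond\varphi=\exists(w\wedge\varphi),\qquad\Box\varphi=\forall(w\to\varphi).$$

After this rewriting, every subformula $\varphi\to\psi$ or $\varphi\preceq\psi$ is still a sentence. Working from the inside out, replace each of them by a fresh atom $q$. In each resulting sentence, including the arguments $\varphi$ and $\psi$, push $\sim$ to the literals. Lemma 4.1 then gives a gate with the value of that sentence.

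For an implication, impose the order constraint
$$(g_\varphi\le g_\psi\text{ and }q=1)\quad\text{or}\quad(g_\varphi>g_\psi\text{ and }q=g_\psi).$$
For a comparison, use $q=0$ in the second alternative. By induction on nesting, these constraints hold everywhere exactly when all the fresh atoms have their intended values.

Let $\chi$ consist of these constraints and the requirement that the assumption has value $1$. Let $\chi_0$ say that the input sentence has value $1$. The instance has polynomial size, so Proposition 4.3 gives the upper bound.

For the lower bound, take a classical $\mu$-calculus sentence in negation normal form. Read its negation, diamond and box as $\sim$, $\Diamond$ and $\boxdot$. A classical model gives it value $1$. Conversely, if it has value $1$, Lemma 4.1 makes it true in the cut at $\frac12$ of the unfolding. In that cut $p$ and ${\sim}p$ are never both true. Making ${\sim}p$ true wherever $p$ is false, also for $p=w$, preserves truth. Keeping the edges at which $w$ is true then gives a classical model. Classical satisfiability is EXPTIME-hard [10]. ∎

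The method also applies to path quantifiers. Define *comparative PoCTL\** by
$$\begin{aligned}
\Phi&::=c\mid p\mid{\sim}\Phi\mid\Phi\wedge\Phi\mid\Phi\to\Phi\mid\Phi\preceq\Phi\mid Po(\varphi),\\
\varphi&::=\Phi\mid{\sim}\varphi\mid\varphi\wedge\varphi\mid\bigcirc\varphi\mid\varphi\sqcup\varphi.
\end{aligned}$$
For $\pi=s_0s_1\cdots\in S^\omega$, let $\pi^i$ be the suffix starting at $s_i$. Put $\Phi(\pi)=\Phi(s_0)$, $(\bigcirc\varphi)(\pi)=\varphi(\pi^1)$, and
$$(\varphi\sqcup\psi)(\pi)=\sup_j\Big(\psi(\pi^j)\wedge\bigwedge_{i<j}\varphi(\pi^i)\Big),\qquad Po(\varphi)(s)=\sup_{\pi:\,s_0=s}\Big(\varphi(\pi)\wedge\inf_iP(s_i,s_{i+1})\Big).$$
Write $\mathsf G\varphi={\sim}(1\sqcup{\sim}\varphi)$. *Comparative PoCTL* allows only $\bigcirc\Phi$, $\Phi_1\sqcup\Phi_2$ and $\mathsf G\Phi$ as arguments of $Po$. In comparative PoCTL\*, conditional possibility is the state formula $Po(\psi)\to Po(\varphi\wedge\psi)$.

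**Theorem 4.2.** *Over countable structures, with or without an assumption, satisfiability is 2EXPTIME-complete for comparative PoCTL\* and EXPTIME-complete for comparative PoCTL.*

*Proof.* Pass to valued trees as above, and name every state subformula by an atom. The propositional connectives are described by order constraints on literals.

The value of $Po(\varphi)$ at a node is the supremum of $\psi=\varphi\wedge\bigcirc\mathsf Gw$ over the branches starting there. Put $\psi$ in negation normal form over the naming atoms, using the duals of $\wedge$ and $\sqcup$. Induction on $\psi$ gives
$$\psi(\pi)>\alpha\implies T_\alpha,\pi\models\psi\implies\psi(\pi)\ge\alpha.$$
So it suffices to find a circuit for the classical property that some branch satisfies $\psi$.

Take a Büchi automaton of size $2^{O(|\psi|)}$ for $\psi$ [17], whose input symbols are sets $\Lambda$ of literals. The formula is monotone in the literals. We may therefore allow a transition labeled $\Lambda$ whenever all literals in $\Lambda$ are true, without changing the language. For each automaton state $q$, take the gate
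$$g_q=\bigvee_{(q,\Lambda,q')}\Big(\bigwedge\Lambda\wedge\exists g_{q'}\Big).$$
Give priority $2$ to the gates of accepting states and priority $1$ to all other gates. Constrain the atom naming $Po(\varphi)$ to equal the gate of the initial state.

The instance has exponential size. For comparative PoCTL it has polynomial size, since each $\psi$ then has bounded length. Proposition 4.3 gives both upper bounds.

For hardness, translate a classical formula by reading the existential path quantifier as $Po$ and negation as $\sim$, and conjoin $Po(1)$. In the case of CTL, use the basis consisting of existential next, until and always. A classical model gives value $1$. Conversely, keep only the transitions and labels of degree greater than $\frac12$. By induction, formulae of value greater than $\frac12$ become true, and formulae of value less than $\frac12$ become false. Deleting the states that start no infinite path gives a classical model. The lower bounds for CTL and CTL\* [10, 16] now apply. ∎

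**Remark 2.** The formula $Po_J(\varphi)$ of [13] is a Boolean combination of comparisons of $Po(\varphi)$ with constants. Normality and crisp labels can be imposed as assumptions. So Theorem 4.2 includes the logics of [13] and [14], without step-bounded until, and it does not need the restriction to finitely-valued structures made in [12].

## 5. An illustrative example

Consider a treatment process, as in [13], and let $e$ be the degree to which the patient's condition is excellent. Take
$$\Theta=\Diamond1\wedge(\tfrac12\prec e)\wedge(e\prec\boxdot e),\qquad\Phi=\mu X.(e\vee\boxdot X).$$
The assumption $\Theta$ says that the process is normal, that $e$ exceeds $\frac12$, and that the condition necessarily improves at each step. The sentence $\Phi$ measures eventual recovery. Both sentences are stratified.

No finite structure satisfies $\Theta$ everywhere. A state with the greatest value of $e$ would have a transition of degree $1$ to a state with a greater value.

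Every word with $\frac12<e_0<e_1<\cdots<1$ satisfies $\Theta$, and on such a word $\Phi=\sup_ne_n$. The order relations among the $e_n$ and the constants are the same whether the limit is $1$ or $\frac34$. So these relations alone cannot confirm the claim $\Phi=1$.

The markers supply the missing information. Suppose that the types claim $\Phi=1$. The gaps above $\frac12$ at time $n$ are
$$G_1=(\tfrac12,e_n),\qquad G_2=(e_n,e_{n+1}),\qquad G_3=(e_{n+1},1),$$
and the next step inserts $e_{n+2}$ into $G_3$.

(1) Suppose that $e_{n+2}$ is always inserted above the marker of $G_3$. Then $\iota(G_3)=G_2$ and $\iota(G_2)=G_1$. Since $e$ is true in $G_1$ and in all lower gaps, $\Phi$ is true throughout the gap structure, as (5) requires. Lemma 4.2 places the new degrees ever closer to $1$.

(2) Suppose that $e_{n+2}$ is always inserted below the marker. Then $\iota(G_3)=G_3$, and $e$ is never true along this path of the gap structure. So $\Phi$ fails in $G_3$, and (5) rejects the claim $\Phi=1$.

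## 6. Conclusion

We have studied the combination of fixed points with the ordinal operations of possibility theory. For stratified formulae, satisfiability over countable structures reduces in polynomial time to satisfiability of classical alternating parity automata, although finite models need not exist. When recursion passes through a comparison with an atom, the degrees can serve as pointers between the rows of a grid, and satisfiability becomes undecidable. Gödel implication already has this effect, so the Gödel $\mu$-calculus has no effective complete axiomatization, even over linear time.

Three questions are not settled here.

- Is satisfiability decidable if recursion may pass through comparisons with constants only?
- The sentences $\mathit{Right}$ and $\mathit{Left}$ each use one alternation of fixed points. Is the alternation-free Gödel $\mu$-calculus decidable?
- The countermodels in Theorem 3.1 use an infinite descending sequence of degrees. Is validity of the Gödel $\mu$-calculus over finite structures decidable?
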